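\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\nm}[1]{\langle #1\rangle}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{On the Optimal Slack Factor over All Losses Equivalent to the Squared Hellinger Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A test between two models is $\gamma$-robust for a loss if it finds the model closer to the sampling distribution whenever that model is closer by a factor $\gamma$. Modak, Balakrishnan and Suresh showed that the squared Hellinger distance requires a slack factor $\gamma\ge 2+\sqrt2$. We ask how much of this slack a better choice of loss can remove, when the sample size may depend on the separation of the models but not on the alphabet. Our main result is that the infimum of the slack factor over all losses within constant factors of the squared Hellinger distance is exactly $2$. The lower bound assumes no symmetry, convexity, continuity or invariance. It holds for every loss that is at most a multiple of total variation and is bounded away from zero on nearly singular pairs. Huber's clipped likelihood ratio test approaches the bound, for an asymmetric loss. We also find the infimum for a family of divergences running from the Hellinger case to total variation, where it equals $3$, and the exact slack factor of the $L^r$ loss, $1\le r<\infty$, for models with bounded densities.
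\end{abstract}

\section{Introduction}
Suppose that we observe independent and identically distributed (i.i.d.) samples $X_1,\dots,X_m$ from a distribution $p$ and must choose between two models $p_0$ and $p_1$. If $p$ is one of the two, the likelihood ratio test is optimal, and the number of samples it needs is governed by the squared Hellinger distance $H^2(p_0,p_1)$. If $p$ is only close to one of them, a single unexpected observation can reverse the decision.

\subsection{Robust Hypothesis Testing}
Huber~\cite{huber} protected the test against contamination by clipping the likelihood ratio. Le Cam~\cite{lecam} and Birg\'e~\cite{birge} built a theory of estimation on tests between Hellinger balls. When the amount of misspecification is unknown, one fixes a loss $d$ and a \emph{slack factor} $\gamma$, and tests
\begin{align*}
H_0&:\gamma\, d(p,p_0)<d(p,p_1)\\
H_1&:\gamma\, d(p,p_1)<d(p,p_0).
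\end{align*}
Let $\gamma^*(d)$ be the infimum of the $\gamma$ for which this can be done with a sample size that does not grow with the alphabet (Section~\ref{sec:setup} has the definition). It bounds from below the leading constant of any oracle inequality for model selection whose remainder is free of the alphabet size.

For total variation (TV), the Scheff\'e test~\cite{dl} and the lower bound of Bousquet, Kane and Moran~\cite{bkm} give $\gamma^*(TV)=3$. Robust tests for $H^2$ are due to Baraud~\cite{baraud11} and Suresh~\cite{suresh}. Baraud's test, from which $\rho$-estimation~\cite{bbs} grew, gives $\gamma^*(H^2)\le 3+2\sqrt2$. Modak, Balakrishnan and Suresh~\cite{mbs} proved $\gamma^*(H^2)\ge 2+\sqrt2$, and a lower bound of $3$ for the symmetric $\chi^2$ distance.

\subsection{The choice of the loss}
The two distances in~\cite{mbs} are \emph{equivalent}: each is at most a constant multiple of the other. Equivalent losses give the same rates of convergence, so the choice between them is usually a matter of convenience. Their slack factors, however, need not be the same. The lower bounds of~\cite{mbs} therefore leave open whether slack is a cost of robustness or a defect of two particular formulas. Some other loss equivalent to $H^2$ might let us identify the closer model with almost no slack.

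The closest result that we know is due to Aiyer, Mansour, Moran, Shao and Waknine~\cite{aiyer}. They show that a bounded integral probability metric can either be estimated from samples or requires the factor $3$. Such metrics are seminorms of $p-q$, so none of them is equivalent to $H$ or $H^2$.

\subsection{Our work}
We show that every loss equivalent to $H^2$ has $\gamma^*(d)\ge2$, and that $2$ is the infimum over such losses. The loss can be any function of two distributions, and may depend on the labels of the symbols. More generally, suppose that $d\le C\cdot TV^\alpha$ and that $d$ is bounded away from zero on nearly singular pairs. Then $\gamma^*(d)\ge2^\alpha$, and this is sharp for every $\alpha>0$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:main}). The matching upper bound is given by Huber's test, with a clipped Kullback--Leibler (KL) divergence as the loss (Theorem~\ref{thm:upper}).

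We then consider the divergences $M_r=\sum_x|p-q|^r/(p+q)^{r-1}$, $1\le r\le2$, which join TV to the symmetric $\chi^2$ distance. The infimum of $\gamma^*$ over losses equivalent to $M_r$ is
\begin{equation}\label{eq:kappa}
\max\{2,\kappa_r\},\qquad\text{where}\quad \kappa_r=\sup_Z\frac{\E|Z+1|^r}{\E|Z-1|^r}
\end{equation}
and $Z$ ranges over two-valued random variables with mean zero (Theorem~\ref{thm:Mr}). Since $\kappa_1=3$, no loss equivalent to TV improves on TV itself. For models with bounded densities and $1\le r<\infty$, we show that $\kappa_r$ is also the exact slack factor of the $r$-th power of the $L^r$ distance, and that no equivalent loss does better (Theorem~\ref{thm:Lr}).

Finally, for the clipped KL divergence, we select among $n$ models with any leading constant above $2$ and a remainder of order $(\log n)/m$. If the output may be a mixture of the models, any leading constant above $1$ is possible (Theorems~\ref{thm:select} and~\ref{thm:mix}). In both cases the clipping level depends on the constant.

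Our lower bounds start from the construction of~\cite{bkm,mbs}, which hides a random perturbation of $p$ on a fine partition. One such instance cannot handle all equivalent losses, since the constants of equivalence can absorb its ratio. We build a long chain of instances whose ratios multiply, in the spirit of James's non-distortion theorem for $\ell_1$~\cite{james}. The blowing-up lemma~\cite{agk,marton} lets us link the instances without any regularity of the loss.

\subsection{Notation and Convention}
We write $\Delta_N$ for the set of distributions on $[N]=\{1,\dots,N\}$, and use natural logarithms. We set
\[
TV(p,q)=\tfrac12\sum_x|p(x)-q(x)|,\qquad H^2(p,q)=\tfrac12\sum_x\big(\sqrt{p(x)}-\sqrt{q(x)}\big)^2,
\]
so that $\frac12TV^2\le H^2\le TV$. The notation $d\asymp d'$ means that $c\,d'\le d\le C\,d'$ for positive constants $c,C$ that do not depend on $N$. Such constants may change from line to line. In likelihood ratios $0/0=1$, and we take $0\cdot\infty=0$. We work on finite alphabets. The lower bounds pass to infinite domains by identifying $[N]$ with $N$ points or $N$ histogram bins.

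\section{Problem Setup}\label{sec:setup}
A \emph{loss} $d$ assigns a number $d(p,q)\in[0,\infty]$ to each ordered pair $p,q\in\Delta_N$, for every $N$. The first argument is the true distribution and the second is the model.

Let $\gamma\ge1$. We call $d$ \emph{$\gamma$-robustly testable} if for every $\epsilon>0$ there is an $m$ with the following property. For every $N$ and all $p_0,p_1\in\Delta_N$ with $TV(p_0,p_1)\ge\epsilon$, some possibly randomized test based on $m$ samples from $p$ errs with probability at most $1/3$ under every $p\in\Delta_N$ that satisfies one of
\begin{align*}
H_0&:\gamma\, d(p,p_0)+\epsilon<d(p,p_1)\\
H_1&:\gamma\, d(p,p_1)+\epsilon<d(p,p_0).
\end{align*}
Let $\gamma^*(d)$ be the infimum of such $\gamma$, with $\inf\emptyset=\infty$. The additive $\epsilon$ strengthens the lower bounds, and the tests in our theorems do not need it.

In~\cite{mbs} the domain may be continuous and $m$ may depend on the pair of models. Here, as in~\cite{bkm}, $m$ is uniform over finite alphabets. The bounds quoted in the introduction hold under this definition too. Our object of study is
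\[
\Gamma(d_0)=\inf\{\gamma^*(d):d\asymp d_0\}.
\]

\section{Upper Bound on $\Gamma(H^2)$}\label{sec:upper}
Fix $B\ge2$. For $u,s\ge0$ define
\begin{equation}\label{eq:F}
F(u,s)=\sup_{z\le B}\{uz-s(e^z-1)\}=
\begin{cases}u\log(u/s)-u+s& u\le e^Bs\\ Bu-(e^B-1)s& u>e^Bs,\end{cases}
\end{equation}
and let $D_B(p,q)=\sum_xF(p(x),q(x))$. This is the variational formula for the KL divergence with a restricted class of test functions, a device studied in~\cite{birrell}.

The function $F$ is continuous, convex, homogeneous of degree one, and positive off the diagonal. The ratio $F(u,s)/(\sqrt u-\sqrt s)^2$ tends to $2$ as $u/s\to1$, so it extends to a positive continuous function on the segment $u+s=1$. Hence $D_B\asymp H^2$.

For given $p_0,p_1$, let $\psi(x)$ be $\log(p_0(x)/p_1(x))$ clipped to the interval $[-B-2,B+2]$. Huber's test declares $H_0$ if $\sum_{i=1}^m\psi(X_i)\ge0$, and $H_1$ otherwise.

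\begin{theorem}\label{thm:upper}
Let $\gamma>\gamma_B:=2+\frac3{B-1}$. There is $c=c(B,\gamma)>0$ such that, whenever $p_0\ne p_1$ and $\gamma D_B(p,p_j)\le D_B(p,p_{1-j})$, Huber's test declares $H_j$ with probability at least $1-e^{-cmH^2(p_0,p_1)}$. In particular, $\gamma^*(D_B)\le\gamma_B$ and $\Gamma(H^2)\le2$.
\end{theorem}

The proof rests on a pointwise inequality.

\begin{lemma}\label{lem:clip}
Let $a,u,s_0,s_1\ge0$ and $y=\max\{-a,\log(s_0/s_1)\}$. Then
\begin{equation}\label{eq:clip}
F(u,s_1)-\Big(1+\frac a{B-1}\Big)F(u,s_0)\le uy+s_1-s_0.
\end{equation}
If $a\ge B+2$, this also holds with $\min\{a,y\}$ in place of $y$.
\end{lemma}
\begin{proof}
Since $\partial_sF(u,s)=1-\min\{u/s,e^B\}$, we have
\[
I:=F(u,s_1)-F(u,s_0)-(s_1-s_0)=\int_{s_1}^{s_0}\min\{u/s,e^B\}\,ds.
\]
We must show that $I\le uy+\frac a{B-1}F(u,s_0)$. If $s_1\le s_0$, then $I\le u\log(s_0/s_1)\le uy$. If $s_1>s_0$ and $u\le e^Bs_0$, then $I=u\log(s_0/s_1)\le uy$. In the remaining case $I\le0$ and $F(u,s_0)\ge(B-1)u$, and the claim follows from $y\ge-a$.

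For the second statement, \eqref{eq:F} gives $F(u,s_1)\le Bu+s_1$. The choice $z=-1$ in \eqref{eq:F} gives $s_0\le2u+2F(u,s_0)$. Therefore
\[
I\le Bu+s_0-F(u,s_0)\le(B+2)u+F(u,s_0)\le ua+\frac a{B-1}F(u,s_0).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Sum Lemma~\ref{lem:clip} over $x$, with $a=B+2$. The terms $s_1-s_0$ add up to zero, so
\begin{equation}\label{eq:mean}
\E_p[\psi]\ge D_B(p,p_1)-\gamma_BD_B(p,p_0).
\end{equation}
Suppose that $j=0$, and let $V=D_B(p,p_0)+D_B(p,p_1)$. Then \eqref{eq:mean} gives $\E_p[\psi]\ge\frac{\gamma-\gamma_B}{\gamma+1}V$.

Because $\psi$ is clipped, $|\psi|\le C|\sqrt{p_0}-\sqrt{p_1}|/(\sqrt{p_0}+\sqrt{p_1})$ wherever $p_0+p_1>0$. Hence
\[
\sqrt p\,|\psi|\le(B+2)|\sqrt p-\sqrt{p_0}|+C|\sqrt{p_0}-\sqrt{p_1}|.
\]
Since $D_B\asymp H^2$, the triangle inequality for $H$ gives $H^2(p_0,p_1)\le CV$, and so $\E_p[\psi^2]\le CV$. By Bernstein's inequality, $\Pr[\sum_i\psi(X_i)\le0]\le e^{-cmV}$, which is the claimed bound. The case $j=1$ is symmetric.
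\end{proof}

\section{Lower Bound on $\Gamma(H^2)$}\label{sec:lower}
For a loss $d$ define
\[
\omega_d(t)=\sup\{d(p,q):TV(p,q)\le t\},\qquad c_d(\theta)=\inf\{d(p,q):TV(p,q)\ge\theta\},
\]
over all alphabets. The first quantity measures how strongly $d$ reacts to a small contamination. The second measures whether $d$ notices a model that is almost entirely wrong.

\begin{theorem}\label{thm:lower}
If $d$ is $\gamma$-robustly testable, then for every $\theta<1$ and every integer $k\ge1$,
\[
c_d(\theta)\le\gamma^k\,\omega_d(2^{-k}).
\]
\end{theorem}

\begin{corollary}\label{cor:main}
Consider losses with $c_d(\theta)>0$ for some $\theta<1$.
\begin{enumerate}
\item If $\omega_d(t)\to0$ as $t\to0$, then $\gamma^*(d)>1$.
\item For each $\alpha>0$, the infimum of $\gamma^*(d)$ over such losses with $d\le C\cdot TV^\alpha$ for some $C$ is $2^\alpha$.
\end{enumerate}
Moreover, $\Gamma(H^2)=2$.
\end{corollary}
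\begin{proof}
For the first claim, choose $k$ with $\omega_d(2^{-k})<c_d(\theta)/2$ to get $\gamma^*(d)\ge2^{1/k}$. For the second, let $k\to\infty$ in $c_d(\theta)\le C(\gamma2^{-\alpha})^k$. By Theorem~\ref{thm:upper}, the losses $D_B^\alpha$ approach this bound as $B\to\infty$. Every $d\asymp H^2$ satisfies the conditions with $\alpha=1$, which together with Theorem~\ref{thm:upper} gives the last claim.
\end{proof}

Both conditions in the first claim are needed. The Euclidean distance between probability vectors has $\omega_d(t)\le2t$ and $\gamma^*=1$, because it can be estimated from samples. The loss $1[p\ne q]$ has $c_d(\theta)=1$ for $\theta>0$ and $\gamma^*=1$, because it reduces the problem to simple testing.

The proof of Theorem~\ref{thm:lower} has three steps.
\begin{enumerate}
\item We draw the values $(p(x),q(x))$, before normalization, i.i.d.\ from a law $\tau$. We let $\bar d(\tau)$ be the least loss that occurs with a probability that is not exponentially small.
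\item We define moves $\tau\to\tau'$, and show that robust tests force $\bar d(\tau')\le\gamma\,\bar d(\tau)$.
\item We find $k$ moves that take $TV$ from below $2^{-k}$ to above $\theta$.
\end{enumerate}

\subsection{Profiles and moves}
A \emph{profile} is a finitely supported probability measure $\tau$ on $[0,\infty)^2$ whose two marginals have mean $1$. For a nonnegative vector $\bu$ of length $N$, let $\nm\bu=\bu/\sum_xu_x\in\Delta_N$, and let $\nm{\mathbf 0}$ be uniform. We abbreviate $d(\nm\bu,\nm\bs)$ to $d(\bu,\bs)$. With $(u_x,s_x)$, $x\in[N]$, drawn i.i.d.\ from $\tau$, define
\[
\bar d(\tau)=\inf\Big\{t\ge0:\ \limsup_{N\to\infty}\frac1N\log\Pr[d(\bu,\bs)\le t]=0\Big\}.
\]

An \emph{exchange} consists of a weight $w>0$, two finitely supported laws $U,U'$ on $\mathbb R$ \emph{with the same mean}, and two numbers $s,s'$. Its input and output are the measures
\[
w\,(U\otimes\delta_s+U'\otimes\delta_{s'})\qquad\text{and}\qquad w\,(U\otimes\delta_{s'}+U'\otimes\delta_s).
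\]
Let $\tau$ be a finitely supported measure. A \emph{move} $\tau\to\tau'$ takes finitely many exchanges whose inputs add up to at most $\tau$, and replaces the inputs by the outputs. Moves preserve both marginals. They remain moves if we multiply the measures by a positive constant, add a common measure, or apply one affine map to both coordinates.

We use two standard facts about an i.i.d.\ measure on $\mathcal A^N$, where $\mathcal A$ is a fixed finite set whose letters all have probability at least $w_{\min}>0$. Distances between strings are Hamming distances.
\begin{itemize}
\item[(B1)] If $E$ and $E'$ are at distance more than $\rho$, then $\Pr[E]\Pr[E']\le e^{-\rho^2/N}$. This form of the blowing-up lemma follows from McDiarmid's inequality~\cite{mcdiarmid} applied to the distance from $E$.
\item[(B2)] The $\rho$-neighbourhood of $E$ has probability at most $\sum_{i\le\rho}\binom Niw_{\min}^{-i}\Pr[E]$. If $\rho=o(N)$, this is $e^{o(N)}\Pr[E]$.
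\end{itemize}

\begin{lemma}\label{lem:move}
Let $d$ be $\gamma$-robustly testable, and let $\tau\to\tau'$ be a move between profiles. Suppose that the support of $\tau'$ is a product set. Then $\bar d(\tau')\le\gamma\,\bar d(\tau)$.
\end{lemma}
\begin{proof}
Assign two letters to each exchange and one letter to each atom of the untouched part of $\tau$. This gives a finite set $\mathcal V$ with an involution $\sigma$ such that
\[
\tau=\sum_{v\in\mathcal V}w_v\,U_v\otimes\delta_{s(v)},\qquad \tau'=\sum_{v\in\mathcal V}w_v\,U_v\otimes\delta_{s(\sigma v)}.
\]
Here $w_{\sigma v}=w_v>0$, and the means $\mu(v)$ of the laws $U_v$ satisfy $\mu(\sigma v)=\mu(v)$. We apply $s,\mu,\sigma$ to strings letter by letter. Draw $\bv\in\mathcal V^N$ i.i.d.\ from $w$, and then draw $u_x\sim U_{v_x}$ independently. The string $(\bu,s(\bv))$ has law $\tau^{\otimes N}$, and $(\bu,s(\sigma\bv))$ has law $\tau'^{\otimes N}$.

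Let $\epsilon_0=\frac12\sum_vw_v|s(v)-s(\sigma v)|$. If $\epsilon_0=0$ or $\bar d(\tau)=\infty$, there is nothing to prove. Otherwise fix $0<\epsilon<\epsilon_0$, the corresponding sample size $m$, and $t>\bar d(\tau)$. From now on $N$ runs along a subsequence on which
\[
\Pr[d(\bu,s(\bv))\le t]=2a_N,\qquad a_N=e^{-o(N)}.
\]

\emph{Pairing the models.} Let $A$ be the set of $\bv$ with $\Pr[d(\bu,s(\bv))\le t\mid\bv]\ge a_N$. Then $\Pr[A]\ge a_N$. Remove from $A$ the strings whose empirical distribution is farther than $\zeta_N$ from $w$. If $\zeta_N\to0$ slowly enough, Hoeffding's inequality shows that we still have $\Pr[A]\ge a_N/2$. All estimates below are uniform over $A$.

Choose $\rho_N=o(N)$ with $e^{-\rho_N^2/N}\le\Pr[A]^2/2$. Call $\bv,\bv'\in A$ \emph{partners} if $\bv'$ is within distance $\rho_N$ of $\sigma\bv$. This relation is symmetric. The strings of $A$ without a partner are at distance more than $\rho_N$ from $\sigma A$. By (B1), they have probability at most $\Pr[A]/2$. For partners,
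\[
TV\big(\nm{s(\bv)},\nm{s(\bv')}\big)=\epsilon_0+o(1),\qquad TV\big(\nm{\mu(\bv)},\nm{\mu(\bv')}\big)=o(1).
\]

\emph{One partner loses.} For large $N$, the first relation lets us fix, for each unordered pair of partners, an $m$-sample robust test between $\nm{s(\bv)}$ and $\nm{s(\bv')}$. Say that $\bv$ \emph{loses} to $\bv'$ if this test, run on samples from $\nm{\mu(\bv)}$, outputs $\nm{s(\bv')}$ with probability at least $0.45$. Since $m$ is fixed, the second relation shows that at least one member of each pair loses to the other.

Let $A'$ be the set of strings that lose to some partner. Every string with a partner lies in $A'$ or within distance $\rho_N$ of $\sigma A'$. By (B2), $\Pr[A']=e^{-o(N)}$.

\emph{The test cannot see $\bu$.} Fix $\bv\in A'$ and a partner $\bv'$ to which it loses. Let $\varphi:[N]^m\to[0,1]$ be the probability that their test outputs $\nm{s(\bv')}$, and put
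\[
Q(\bu)=N^{-m}\sum_{x_1,\dots,x_m}\varphi(x_1,\dots,x_m)\,u_{x_1}\cdots u_{x_m},\qquad \bar u=\frac1N\sum_xu_x.
\]
The $u_x$ are bounded, and only an $O(1/N)$ fraction of the tuples repeat an index. Hence
\[
\E[Q(\bu)\mid\bv]=Q(\mu(\bv))+O(1/N)\ge0.45-o(1),\qquad \E[\bar u\mid\bv]=1+o(1).
\]
Changing one $u_x$ changes $Q(\bu)$ and $\bar u$ by $O(1/N)$. By McDiarmid's inequality, $Q(\bu)/\bar u^m>1/3$ outside an event of conditional probability $e^{-cN}$, where $c>0$ does not depend on $N$ or $\bv$.

The ratio $Q(\bu)/\bar u^m$ is the probability that the test outputs $\nm{s(\bv')}$ on samples from $\nm\bu$. When it exceeds $1/3$, this output cannot be an error, and so
\[
d(\bu,s(\bv'))\le\gamma\,d(\bu,s(\bv))+\epsilon.
\]
As $\bv\in A$, we obtain $d(\bu,s(\bv'))\le\gamma t+\epsilon$ with conditional probability at least $a_N-e^{-cN}=e^{-o(N)}$.

\emph{Conclusion.} Let $E$ be the set of strings over the support of $\tau'$ on which $d\le\gamma t+\epsilon$. That support is a product set, so it contains every letter of $(\bu,s(\bv'))$. This string is within distance $\rho_N$ of $(\bu,s(\sigma\bv))$. Summing over $\bv\in A'$, we find that the $\rho_N$-neighbourhood of $E$ has probability $e^{-o(N)}$ under $\tau'^{\otimes N}$. By (B2), so does $E$. Thus $\bar d(\tau')\le\gamma t+\epsilon$. Let $t\downarrow\bar d(\tau)$ and $\epsilon\downarrow0$.
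\end{proof}

For a continuous $g:[0,\infty)^2\to[0,\infty)$, write
\[
d_g(p,q)=\frac1N\sum_xg(Np(x),Nq(x)),\qquad d_g(\tau)=\int g\,d\tau.
\]
For example, $g(u,s)=|u-s|/2$ gives $TV$.

\begin{lemma}\label{lem:chain}
Let $d$ be $\gamma$-robustly testable, and let $\tau_0\to\cdots\to\tau_k$ be profiles. If $t>d_g(\tau_0)$ and $\theta<d_g(\tau_k)$, then
\[
\inf\{d(p,q):d_g(p,q)\ge\theta\}\le\gamma^k\sup\{d(p,q):d_g(p,q)\le t\}.
\]
\end{lemma}
\begin{proof}
Let $\pi$ be the product of the two marginals, which are common to all the $\tau_j$. Replace each $\tau_j$ by $(1-\beta)\tau_j+\beta\pi$, with $\beta>0$ so small that the two strict inequalities persist. The supports are now product sets, and Lemma~\ref{lem:move} gives $\bar d(\tau_k)\le\gamma^k\bar d(\tau_0)$.

For strings over the support of a profile $\tau$, the number $d_g(\bu,\bs)$ is a function of their empirical distribution. This function is continuous at $\tau$ and equals $d_g(\tau)$ there. Under $\tau_0^{\otimes N}$ we therefore have $d_g\le t$ with probability tending to one, so $\bar d(\tau_0)$ is at most the supremum. Under $\tau_k^{\otimes N}$ the event $d_g<\theta$ is exponentially unlikely, so $\bar d(\tau_k)$ is at least the infimum.
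\end{proof}

\subsection{A chain that doubles the discrepancy}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $K=2^k$, and choose $S>1$ with $1-1/S>\theta$. For integers $0\le a\le b\le K$ define the measure
\[
[a,b]=S^{-b}\delta_{(S^b,S^a)}+(S^{-a}-S^{-b})\,\delta_{(0,S^a)}.
\]
It describes a model that is uniform on a region, and a truth that is uniform on a fraction $S^{a-b}$ of that region. Under $[a,b]$ each coordinate has integral $1$, and $|u-s|/2$ has integral $1-S^{a-b}$.

For $a<b<c$, consider the exchange with weight $S^{-b}$ and
\[
U=S^{b-c}\delta_{S^c}+(1-S^{b-c})\delta_0,\qquad s=S^a,\qquad U'=\delta_{S^b},\qquad s'=S^b.
\]
Both laws have mean $S^b$. Put $\iota=(S^{-a}-S^{-b})\delta_{(0,S^a)}$. The input is $[a,c]+[b,b]-\iota$, and the output is $[a,b]+[b,c]-\iota$. We thus have the move
\[
[a,c]+[b,b]\ \to\ [a,b]+[b,c].
\]
Start from $[0,K]+\sum_{b=1}^{K-1}[b,b]$. In each move, bisect all the current intervals of positive length at once, using up the terms $[b,b]$ at their midpoints. After $k$ moves we reach $\sum_{b=0}^{K-1}[b,b+1]$.

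Let $W$ be the total mass, which the moves preserve. Dividing the measures by $W$ and multiplying both coordinates by $W/K$ gives profiles $\tau_0\to\cdots\to\tau_k$ with
\[
TV(\tau_0)=\frac{1-S^{-K}}K<2^{-k},\qquad TV(\tau_k)=1-\frac1S>\theta.
\]
Lemma~\ref{lem:chain} now gives the theorem.
\end{proof}

The chain explains the number $2$. Each move doubles the mass on which the model is wrong and halves the log-likelihood ratio there. The KL divergence does not change. A robust loss has to cap the log-likelihood ratio, and so it sees only the doubling.

\section{Between Hellinger Distance and Total Variation}\label{sec:family}
For $1\le r\le2$ let $G(u,s)=|u-s|^r/(u+s)^{r-1}$, with $G(0,0)=0$, and let $M_r(p,q)=\sum_xG(p(x),q(x))$. These are the Puri--Vincze divergences~\cite{kov}. We have $M_1=2\,TV$, while $M_2\asymp H^2$ is the symmetric $\chi^2$ distance. Also $M_2\le M_r$.

\begin{theorem}\label{thm:Mr}
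For $1\le r\le2$, we have $\Gamma(M_r)=\max\{2,\kappa_r\}$. In particular, $\Gamma(TV)=3$.
\end{theorem}

We first record some properties of the constant in \eqref{eq:kappa}. For $r\ge1$, a mean-zero $Z$ has $\|Z-1\|_r\ge1$, so the triangle inequality gives $\kappa_r\le3^r$. A symmetric $Z$ gives $\kappa_r\ge1$, and clearly $\kappa_2=1$. Taking $Z\in\{1,-L\}$ with $L\to\infty$ shows that $\kappa_1=3$, and that $\kappa_r>2$ for $r$ near $1$. The Riesz--Thorin theorem for the map $Y\mapsto Y-2\E Y$ gives $\kappa_r\le3^{2-r}$ on $[1,2]$. Hence $\Gamma(M_r)$ exceeds $2$ near $r=1$, and equals $2$ for all $r\in[2-\log_32,\,2]$.

The next two lemmas hold for every $r\in[1,\infty)$.

\begin{lemma}\label{lem:tensor}
Let $0<\kappa<\kappa_r$ and $k\ge1$. There are profiles $\tau_0\to\cdots\to\tau_k$ supported in $[\frac12,\frac32]^2$ with
\[
\int|u-s|^r\,d\tau_k\ \ge\ \frac{\kappa^k}2\int|u-s|^r\,d\tau_0\ >\ 0.
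\]
\end{lemma}
\begin{proof}
Choose a mean-zero $Z$ with two rational values and $\E|Z+1|^r\ge\kappa\,\E|Z-1|^r$. Let $Z_1,\dots,Z_k$ be independent copies of $Z$, and let $\xi$ be independent of them and uniform on $\{-D,D\}$. Put
\[
Y_j=\xi\prod_{i\le j}(Z_i+1)\prod_{i>j}(Z_i-1),\qquad A_j=\xi\prod_{i<j}(Z_i+1)\prod_{i>j}(Z_i-1).
\]
Then $A_j$ is symmetric and independent of $Z_j$, with $Y_{j-1}=A_j(Z_j-1)$ and $Y_j=A_j(Z_j+1)$. Choose the positive integer $D$ so that all $A_j$ are integer valued, and let the integer $R$ bound all $|A_j|$ and $|Y_j|$. Define
\[
\nu_j(L)=\sum_{y\in\mathbb Z,\ |y|\le L}\law(y+Y_j,\,y).
\]
For each integer $c$ with $|c|\le L-R$ and each value $a$ of $A_j$, take the exchange with weight $\frac12\Pr[A_j=a]$ and
\[
U=\law(c+aZ),\qquad s=c+a,\qquad U'=\law(c-aZ),\qquad s'=c-a.
\]
By the symmetry of $A_j$, the total input and total output are
\[
\sum_c\law(c+A_jZ_j,\,c+A_j)\le\nu_{j-1}(L),\qquad \sum_c\law(c+A_jZ_j,\,c-A_j)\ge\nu_j(L-2R).
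\]
The inequalities follow by conditioning on $A_j$ and substituting $y=c+A_j$ and $y=c-A_j$, respectively.

Thus $k$ moves lead from $\nu_0(4kR)$ to a measure that dominates $\nu_k(2kR)$, and the latter carries at least half of the mass. The marginals are centered and supported in $[-5kR,5kR]$. Normalize the mass, and apply $x\mapsto1+x/(10kR)$ to both coordinates. The claim follows from $\E|Y_k|^r\ge\kappa^k\,\E|Y_0|^r>0$.
\end{proof}

\begin{lemma}\label{lem:line}
There is a real $\lambda=\lambda(r)$ such that, for all real $u,s_0,s_1$,
\[
|u-s_1|^r-\kappa_r|u-s_0|^r\le\Big(u-\frac{s_0+s_1}2\Big)\chi(s_0,s_1),\qquad \chi(s_0,s_1):=\lambda\sgn(s_0-s_1)\Big|\frac{s_0-s_1}2\Big|^{r-1}.
\]
\end{lemma}
\begin{proof}
The case $s_0=s_1$, where $\chi=0$, holds because $\kappa_r\ge1$. Otherwise an affine change of variable reduces the claim to $h(z):=|z+1|^r-\kappa_r|z-1|^r\le\lambda z$ for all $z$. For $y<0<z$, the mean-zero law on $\{y,z\}$ has $\E h(Z)\le0$, which says that $h(z)/z\le h(y)/y$. Since also $h(0)\le0$, we can take $\lambda=\sup_{z>0}h(z)/z$.
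\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Mr}]
\emph{Lower bound.} Let $d\asymp M_r$ be $\gamma$-robustly testable. Since $M_2\le M_r\le2\,TV$, Corollary~\ref{cor:main} gives $\gamma\ge2$. Next apply Lemma~\ref{lem:chain}, with $g=G$, to the profiles of Lemma~\ref{lem:tensor}. On their support $\frac13|u-s|^r\le G\le|u-s|^r$. Therefore $\gamma^k\ge c\,\kappa^k$, with $c>0$ independent of $k$. Letting $k\to\infty$ and then $\kappa\uparrow\kappa_r$ gives $\gamma\ge\kappa_r$.

\emph{Upper bound.} Fix $\eta\in(0,1)$, and choose $B$ with $\gamma_B\le2+\eta$. Let $\phi(s_0,s_1)=\chi(s_0,s_1)/(s_0+s_1)^{r-1}$, with $\phi(0,0)=0$. This function is bounded and antisymmetric. We claim that for some $A>0$ and all $u,s_0,s_1\ge0$,
\begin{equation}\label{eq:local}
(1-\eta)G(u,s_1)-(1+\eta)\kappa_rG(u,s_0)\le\Big(u-\frac{s_0+s_1}2\Big)\phi(s_0,s_1)+A\,[F(u,s_0)+F(u,s_1)].
\end{equation}
By homogeneity, assume that $u+s_0+s_1=3$. On a small open neighbourhood of $(1,1,1)$ the ratios $(u+s_j)/(s_0+s_1)$ are close to $1$, and Lemma~\ref{lem:line} gives \eqref{eq:local} without its last term. Off this neighbourhood, $F(u,s_0)+F(u,s_1)$ has a positive minimum and the other terms are bounded. This proves the claim.

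Put $\beta=\eta/A$ and $d=D_B+\beta M_r$. Then $d\asymp M_r$, because $D_B\asymp M_2\le M_r$. Write $\phi(x)$ for $\phi(p_0(x),p_1(x))$, and consider the bounded statistic
\[
T(x)=\psi(x)+\beta\big(\phi(x)-\E_{(p_0+p_1)/2}[\phi]\big).
\]
It changes sign when the models are interchanged. Combining \eqref{eq:mean} with the sum of \eqref{eq:local} over $x$ gives
\[
\E_p[T]\ge(1-\eta)\,d(p,p_1)-(1+\eta)\max\{2,\kappa_r\}\,d(p,p_0).
\]
Let $\gamma>\frac{1+\eta}{1-\eta}\max\{2,\kappa_r\}$. Under $H_0$ the right side is at least a positive multiple of $d(p,p_0)+d(p,p_1)$, and hence of $H^2(p_0,p_1)$. Under $H_1$ the same lower bound holds for $-\E_p[T]$. By Hoeffding's inequality, the sign of $\sum_iT(X_i)$ is a $\gamma$-robust test whose sample size does not depend on $N$. Now let $\eta\to0$.
\end{proof}

\subsection{The $L^r$ losses}
Let $L_r(p,q)=\frac1N\sum_x|Np(x)-Nq(x)|^r$. This is the $r$-th power of the $L^r$ distance between densities with respect to the uniform distribution. Baraud~\cite{baraud21} constructed robust tests for these distances. We obtain their optimal slack factor.

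\begin{theorem}\label{thm:Lr}
Let $1\le r<\infty$ and $2\le b<\infty$. Restrict the definitions of Section~\ref{sec:setup} to models whose densities $Np_0,Np_1$ are at most $b$, leaving $p$ arbitrary. Then $\gamma^*(L_r)=\Gamma(L_r)=\kappa_r$.
\end{theorem}
\begin{proof}
Let $T(x)$ be $\chi(Np_0(x),Np_1(x))$ minus its mean under $(p_0+p_1)/2$. It is bounded in terms of $r$ and $b$, and changes sign when the models are interchanged. Lemma~\ref{lem:line} gives $\E_p[T]\ge L_r(p,p_1)-\kappa_rL_r(p,p_0)$. For $\gamma>\kappa_r$, under $H_0$ this is at least a positive multiple of $L_r(p_0,p_1)\ge TV(p_0,p_1)^r$. Hoeffding's inequality gives $\gamma^*(L_r)\le\kappa_r$.

Conversely, let $d\asymp L_r$ be $\gamma$-robustly testable for these models. For the profiles of Lemma~\ref{lem:tensor}, the proofs of Lemmas~\ref{lem:move} and~\ref{lem:chain} use only models with densities at most $\frac32+o(1)$. Lemma~\ref{lem:chain} with $g=|u-s|^r$ therefore gives $\gamma^k\ge c\,\kappa^k$ for all $k$ and all $0<\kappa<\kappa_r$.
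\end{proof}

For example, $\kappa_4=3+2\sqrt2$. Indeed, for $\kappa=3+2\sqrt2$,
\[
(z+1)^4-\kappa(z-1)^4=8(\kappa+1)z-(\kappa-1)(z^2-2\sqrt2\,z-1)^2,
\]
and the quadratic has one root of each sign.

\section{More Than Two Models}\label{sec:many}
We now take models $p_1,\dots,p_n\in\Delta_N$ and an arbitrary $p\in\Delta_N$. By Corollary~\ref{cor:main}, no loss equivalent to $H^2$ admits a selection rule with leading constant below $2$ and a remainder that vanishes uniformly in $N$. We show that having more models does not raise this constant.

\begin{theorem}\label{thm:select}
For every $\gamma>2$ there are $B$ and $C$, depending only on $\gamma$, with the following property. For all $p_1,\dots,p_n\in\Delta_N$ and $\delta\in(0,1)$, one can select an index $\hat\jmath$ from $m$ samples so that, for every $p$, with probability at least $1-\delta$,
\[
D_B(p,p_{\hat\jmath})\le\gamma\min_iD_B(p,p_i)+\frac{C\log(2n/\delta)}m.
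\]
\end{theorem}

We use a result of Appel and Kosoy~\cite[Theorem 2]{ak}, in the case of a single action. Given $J$ nonempty closed convex subsets of $\Delta_N$, they compute $\mu_1,\dots,\mu_m\in\Delta_N$ from the samples. For each of the sets $\mathcal C$ that contains $p$, with probability at least $1-\delta$,
\[
\sum_{t=1}^m\min_{\nu\in\mathcal C}H^2(\mu_t,\nu)\le\log(2J/\delta).
\]
Let $\hat\mu$ be the average of the $\mu_t$. By the joint convexity of $H^2$ and a union bound, with probability at least $1-\delta$,
\begin{equation}\label{eq:ak}
\min_{\nu\in\mathcal C}H^2(\hat\mu,\nu)\le\frac{\log(2J^2/\delta)}m\qquad\text{for all the sets $\mathcal C$ that contain $p$.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
Put $b=\sqrt B$, $a=B+b+1$ and $\gamma_0=1+\frac a{B-1}+\frac1b$. Choose $B\ge4$ so that $\gamma_0<\gamma$. Let $\ell(y)$ be $y$ clipped to $[-b,B+1]$, and define
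\[
\Phi(u,s)=u\,\ell(\log(u/s))-u+s,\qquad \Phi(\nu,q)=\sum_x\Phi(\nu(x),q(x)).
\]
We first show that a finitely valued random variable $U\ge0$ with mean $u$ satisfies
\begin{equation}\label{eq:potential}
\E[F(U,s_1)-\gamma_0F(U,s_0)]\le\Phi(u,s_1)-\Phi(u,s_0).
\end{equation}
The case $u=0$ is immediate, so by homogeneity let $u=1$. Put $y_j=-\log s_j$ and $f=F(1,s_0)$, and let $I$ be the left side of \eqref{eq:potential} minus $(s_1-s_0)$. We need $I\le\ell(y_1)-\ell(y_0)$, and this difference is at least $-a$. By Jensen's inequality, $\E F(U,s_0)\ge f$. The bound $F(U,s_1)\le BU+s_1$ and Lemma~\ref{lem:clip} then give, respectively,
\[
I\overset{(a)}{\le}B+s_0-\gamma_0f,\qquad I\overset{(b)}{\le}\max\{-a,\log(s_0/s_1)\}-f/b.
\]
If $y_0>B$, then $f\ge B-1+s_0$, and $(a)$ gives $I\le1-a-(B-1)/b\le-a$.

If $y_0\le B$, then $f=y_0-1+s_0$. Since $f\ge y_0^2/2$ for $y_0\le0$, we have $\ell(y_0)\le y_0+f/b$. For $y_1\ge B+1$, $(a)$ gives
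\[
I\le B+1-y_0-f/b\le\ell(y_1)-\ell(y_0).
\]
For $y_1<B+1$ we have $y_1\le\ell(y_1)$, and $(b)$ gives the same conclusion. This proves \eqref{eq:potential}.

Next, the derivative of $z\mapsto\Phi(z^2,s)$ is $2z\log(z^2/s)$ where $\ell$ does not clip, and is $O(z)$ where it does. In both cases its absolute value is at most $C|z-\sqrt s|$. Integrating and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:stable}
|\Phi(\nu,q)-\Phi(\mu,q)|\le C\,H(\nu,\mu)\,[H(\nu,q)+H(\nu,\mu)].
\end{equation}

Let $h=\log(2n^4/\delta)/m$, and let $K\ge1$ be a constant to be chosen. Let $\mathcal C_{ij}$ be the convex hull of the compact set
\[
\mathcal B_{ij}=\{p':D_B(p',p_j)\ge\gamma D_B(p',p_i)+Kh\}.
\]
If all these sets are empty, any index will do. Otherwise compute $\hat\mu$ for the nonempty $\mathcal C_{ij}$, and let $\hat\jmath$ minimize $\Phi(\hat\mu,p_j)$.

Suppose that \eqref{eq:ak} holds and that $p\in\mathcal B_{ij}$. Then $H^2(\hat\mu,\nu)\le h$ for some $\nu=\E[p']$, where $p'$ takes finitely many values in $\mathcal B_{ij}$. Let
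\[
V=\E[D_B(p',p_i)+D_B(p',p_j)]\ge Kh.
\]
Summing \eqref{eq:potential} over $x$ gives
\[
\Phi(\nu,p_j)-\Phi(\nu,p_i)\ge\E[D_B(p',p_j)-\gamma_0D_B(p',p_i)]\ge\frac{\gamma-\gamma_0}{\gamma+1}V.
\]
By convexity, $H^2(\nu,p_i)$ and $H^2(\nu,p_j)$ are at most $CV$. By \eqref{eq:stable}, replacing $\nu$ by $\hat\mu$ changes the left side by at most $CV/\sqrt K$. For $K$ large enough in terms of $\gamma$, we get $\Phi(\hat\mu,p_j)>\Phi(\hat\mu,p_i)$, so $j$ is not selected. Thus $p\notin\mathcal B_{i\hat\jmath}$ for every $i$, which is the claim.
\end{proof}

The barrier at $2$ depends on having to name one of the models. For TV, unrestricted outputs lower the factor from $3$ to $2$~\cite{bkm,kst}. For losses equivalent to $H^2$, they bring it arbitrarily close to $1$. The estimator below combines the Soft-Bayes update~\cite{soft} with the averaging of progressive mixtures~\cite{yang}.

\begin{theorem}\label{thm:mix}
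From $m$ samples one can compute a mixture $\hat q$ of $p_1,\dots,p_n$ such that, for every $p$ and every $B\ge2$,
\[
\E\,D_B(p,\hat q)\le\frac{B+1}{B-1}\min_iD_B(p,p_i)+\frac{2\log n}m.
\]
\end{theorem}
\begin{proof}
Start from $\pi_1(i)=1/n$ and set
\[
q_t=\sum_i\pi_t(i)\,p_i,\qquad \pi_{t+1}(i)=\frac{\pi_t(i)}2\Big(1+\frac{p_i(X_t)}{q_t(X_t)}\Big),\qquad \hat q=\frac1m\sum_{t=1}^mq_t.
\]
Each $\pi_t$ is a probability vector. Since $\pi_{m+1}(i)\le1$ and $2\log\frac{1+z}2\ge\max\{-2,\log z\}$, we have, for every $i$,
\[
\sum_{t=1}^m\max\Big\{-2,\log\frac{p_i(X_t)}{q_t(X_t)}\Big\}\le2\log n.
\]
By \eqref{eq:clip} with $a=2$, the expectation of the $t$-th term given $X_1,\dots,X_{t-1}$ is at least $D_B(p,q_t)-\frac{B+1}{B-1}D_B(p,p_i)$. Take expectations and use the convexity of $D_B(p,\cdot)$.
\end{proof}

\section{Discussion}
With alphabet-free sample sizes, passing to an equivalent loss lowers the Hellinger slack factor from at least $2+\sqrt2$ to any number above $2$, and no further. For TV and for the $L^r$ losses it gains nothing. We do not know whether some loss equivalent to $H^2$ attains $2$ exactly. The losses $D_B$ are not symmetric, and the infimum over symmetric losses may be larger. Lemma~\ref{lem:move} offers a way to study that question, since for a symmetric loss one may also interchange the two coordinates of a profile between moves.

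\end{document}
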